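# Optimal policy bounds for K-adaptability in two-stage distributionally robust binary programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many policies K-adaptability requires in two-stage distributionally robust binary programs with objective uncertainty, piecewise linear moment constraints and an optimized certainty equivalent with a piecewise affine disutility. Let $d$ be the smaller of the dimension of the recourse set and the rank of the recourse cost matrix, and let $J$ count the relevant disutility pieces of positive slope. We prove that $\max\{d+1,Jd\}$ policies attain the optimal value, and that this bound is best possible for every such disutility and every $d\ge2$. If the slopes are at most $\sigma$ and we tolerate an error of $\varepsilon$ times the largest absolute cost, the worst-case number of policies is of order $d\min\{J,\sqrt{(\ln\sigma)/\varepsilon},1/\varepsilon\}$ for $d\ge3$, $\sigma\ge2$ and small $\varepsilon$. Under a Euclidean normalization of the costs, the factor $d$ becomes $\min\{d,\varepsilon^{-2}\}$.

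*Keywords:* Distributionally robust optimization; Integer programming; K-adaptability

## 1. Introduction

This paper concerns the two-stage distributionally robust program with objective uncertainty

$$
v=\inf_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde\xi^\top Cx+\min_{y\in\mathcal Y}\big\{\tilde\xi^\top Qy: Tx+Wy\le h\big\}\Big],\tag{$\mathcal{DPO}$}
$$

where $\mathcal X\subseteq\mathbb R^N$ and $\mathcal Y\subseteq\{0,1\}^M$ are bounded mixed-integer linear sets. The distribution of the random vector $\tilde\xi\in\mathbb R^D$ ranges over an ambiguity set $\mathcal P$. A random cost $\tilde\varphi$ is assessed by its optimized certainty equivalent [2] under a disutility function $U$,

$$
\mathbb P\text{-OCE}_U[\tilde\varphi]=\inf_{\theta\in\mathbb R}\ \theta+\mathbb E_{\mathbb P}[U(\tilde\varphi-\theta)].
$$

The K-adaptability problem restricts the second stage to a list of $K$ policies that is drawn up together with $x$:

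$$
v_K=\inf_{\substack{x\in\mathcal X,\ y^1,\dots,y^K\in\mathcal Y\\ Tx+Wy^k\le h\ \forall k}}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde\xi^\top Cx+\min_{k\le K}\tilde\xi^\top Qy^k\Big].\tag{$\mathcal{DPO}_K$}
$$

Clearly $v_K\ge v$. We ask how large $K$ must be for the gap to vanish, or to fall below a given tolerance.

For moment ambiguity sets and disutility functions with $I$ affine pieces, Hanasusanto, Kuhn and Wiesemann [10, Theorem 2] prove that

$$
v_K=v\quad\text{if}\quad K\ge I(d+1),\qquad\text{where } d=\min\{\dim\mathcal Y,\operatorname{rk}Q\}.\tag{1}
$$

To our knowledge, this is still the best general bound for $(\mathcal{DPO})$. It gives no guarantee for smaller $K$, and it diverges as $U$ approaches a smooth, strictly convex function. We improve it in two ways.

First, we replace $I(d+1)$ with $\max\{d+1,Jd\}$, where $J\le I$ counts the relevant pieces of positive slope. The new bound is best possible for every $U$ and every $d\ge2$ (Theorem 1). For the conditional value-at-risk, it halves the number of policies.

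Second, we show that any positive tolerance admits a bound that does not depend on the number of pieces (Theorem 2), and we prove matching lower bounds for $d\ge3$ (Theorem 3). Table 1 lists the main cases. In particular, $O(\varepsilon^{-3})$ policies achieve accuracy $\varepsilon$ on the Euclidean cost scale, whatever the dimension and the disutility function, and the exponent 3 is optimal.

**Table 1.** Worst-case number of policies for small $\varepsilon$. The cost scales $\rho$ and $\rho_2$ are defined in (9).

| Disutility functions | Gap $\le\varepsilon\rho$, given $d\ge3$ | Gap $\le\varepsilon\rho_2$, unrestricted $d$ |
|---|---|---|
| At most $J$ positive slopes, $J\le1/\varepsilon$ | $\Theta(Jd)$ | $\Theta(J\varepsilon^{-2})$ |
| Slopes at most a fixed $\sigma\ge2$ | $\Theta(d\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-5/2})$ |
| Unrestricted | $\Theta(d\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3})$ |

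K-adaptability originates in [3]. For robust problems with objective uncertainty, $d+1$ policies suffice [9]; see also [5]. Kurtz extends the bound in terms of the uncertainty dimension to objectives that are concave in the uncertain parameters, shows that it is tight up to one policy, and gives error bounds for shorter lists [12,13]. These results concern worst-case costs and involve no disutility function. In the distributionally robust setting, [8,11] develop reformulations and algorithms, while [15] bounds the number of affine policies for continuous recourse. The classical tools that we borrow are credited where they are used.

Section 2 states our assumptions and describes the objective function geometrically. Section 3 treats exact optimality, and Section 4 treats a prescribed accuracy.

*Notation.* We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the $i$-th unit vector and $\|\cdot\|$ for the Euclidean norm. Dimensions of sets are affine dimensions, and a tilde marks a random quantity.

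## 2. Problem formulation

We adopt the model of [10] and assume that $(\mathcal{DPO})$ is feasible.

*Ambiguity set.* We consider

$$
\mathcal P=\big\{\mathbb P:\ \mathbb P[\tilde\xi\in\Xi]=1,\ \ \mathbb E_{\mathbb P}[g(\tilde\xi)]\le c\big\},\tag{2}
$$

where $\Xi\subset\mathbb R^D$ is a nonempty polytope and each component of $g:\mathbb R^D\to\mathbb R^S$ is a maximum of finitely many linear functions. The model of [10] also requires a Slater point, that is, a member of $\mathcal P$ that satisfies the nonlinear moment constraints strictly. Our upper bounds only need $\mathcal P\neq\emptyset$. The instances in our lower bounds have $S=1$ and contain a Slater point.

*Disutility function.* We let $U(u)=\max_{i\in\mathcal I}\{s_iu+t_i\}$ with $\mathcal I=\{1,\dots,I\}$ and $0\le s_1<\dots<s_I$. After deleting redundant pieces, each piece is the unique maximizer on some open interval. We further assume that

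$$
s_1<1<s_I\qquad\text{or}\qquad I=1\text{ and }s_1=1.\tag{3}
$$

This excludes nothing of interest. If $1\notin[s_1,s_I]$, the certainty equivalent of every bounded cost is $-\infty$. If $s_i=1$ for some $i\in\{1,I\}$, then $\theta+\mathbb E[U(\tilde\varphi-\theta)]\ge\mathbb E[\tilde\varphi]+t_i$, with equality for $\theta$ of large modulus and suitable sign, so the other pieces can be deleted. We set

$$
\mathcal J=\{i\in\mathcal I:s_i>0\},\qquad J=|\mathcal J|.
$$

*Cost vectors.* For a nonempty finite set $Z\subset\mathbb R^D$, define

$$
f_Z(\xi)=\min_{z\in Z}\xi^\top z,\qquad F_U(Z)=\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_U[f_Z(\tilde\xi)].
$$

A feasible first-stage decision $x$ gives rise to the set

$$
Z(x)=\{Cx+Qy:y\in\mathcal Y,\ Tx+Wy\le h\},
$$

whose dimension is at most $d$. Problem $(\mathcal{DPO})$ minimizes $F_U(Z(x))$ over $x$. Problem $(\mathcal{DPO}_K)$ minimizes $F_U(Z')$ over $x$ and all nonempty $Z'\subseteq Z(x)$ with $|Z'|\le K$.

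Our upper bounds rest on the fact that $F_U(Z)$ is certified by $J$ points of $\operatorname{conv}Z$. The representation (4) below is essentially the linear program in [10, Theorem 3], and we derive it for completeness.

**Lemma 1.** *Let $Z\subset\mathbb R^D$ be nonempty and finite. There are points $\bar z^i\in\operatorname{conv}Z$, $i\in\mathcal J$, with the following property. If $\emptyset\ne Z'\subseteq Z$ and each $\bar z^i$ is within distance $\delta\ge0$ of $\operatorname{conv}Z'$, then*

$$
F_U(Z')\le F_U(Z)+\delta\max_{\xi\in\Xi}\|\xi\|.
$$

**Proof.** Consider the compact convex set

$$
\Delta=\Big\{(p,\chi):\ p\in\mathbb R_+^I,\ \ \mathbf e^\top p=s^\top p=1,\ \ \chi^i\in p_i\Xi\ \ \forall i\in\mathcal I,\ \ \sum_{i}g(\chi^i)\le c\Big\}.
$$

We claim that

$$
F_U(Z)=\max_{(p,\chi)\in\Delta}\ \sum_{i\in\mathcal I}\big(t_ip_i+s_if_Z(\chi^i)\big).\tag{4}
$$

Given $(p,\chi)\in\Delta$, write $\chi^i=p_i\xi^i$ with $\xi^i\in\Xi$. As $g$ is positively homogeneous, the distribution that places mass $p_i$ on $\xi^i$ belongs to $\mathcal P$. Since $s^\top p=1$, every $\theta$ satisfies

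$$
\theta+\sum_ip_iU\big(f_Z(\xi^i)-\theta\big)\ \ge\ \sum_ip_i\big(s_if_Z(\xi^i)+t_i\big).\tag{5}
$$

This proves "$\ge$" in (4).

Conversely, fix $\mathbb P\in\mathcal P$. The convex function $\psi(\theta)=\theta+\mathbb E[U(f_Z(\tilde\xi)-\theta)]$ is affine with slope $1-s_I\le0$ near $-\infty$ and with slope $1-s_1\ge0$ near $+\infty$. It thus has a minimizer $\theta^\star$, at which the one-sided derivatives of $U$ satisfy

$$
\mathbb E\big[U'_-(f_Z(\tilde\xi)-\theta^\star)\big]\le1\le\mathbb E\big[U'_+(f_Z(\tilde\xi)-\theta^\star)\big].
$$

Mix the leftmost and the rightmost piece active at $f_Z(\tilde\xi)-\theta^\star$ in a suitable fixed proportion. This yields random weights $\tilde\omega_i\ge0$ that sum to 1, vanish on inactive pieces and satisfy $\sum_is_i\mathbb E[\tilde\omega_i]=1$. Set $p_i=\mathbb E[\tilde\omega_i]$ and $\chi^i=\mathbb E[\tilde\omega_i\tilde\xi]$. The components of $g$ and the function $-f_Z$ are convex and positively homogeneous. Jensen's inequality therefore gives $(p,\chi)\in\Delta$ and

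$$
\psi(\theta^\star)=\sum_i\big(t_ip_i+s_i\mathbb E[\tilde\omega_if_Z(\tilde\xi)]\big)\le\sum_i\big(t_ip_i+s_if_Z(\chi^i)\big).
$$

This proves (4).

The minimax theorem now shows that

$$
F_U(Z)=\min_{z^1,\dots,z^I\in\operatorname{conv}Z}\Phi(z^1,\dots,z^I),\qquad
\Phi(z^1,\dots,z^I)=\max_{(p,\chi)\in\Delta}\sum_i\big(t_ip_i+s_i(\chi^i)^\top z^i\big).
$$

The same identity holds for $Z'$ with the same function $\Phi$. Let $(\bar z^i)_i$ be a minimizer for $Z$. The function $\Phi$ does not depend on $z^i$ if $s_i=0$, and $\sum_is_i\|\chi^i\|\le\max_{\xi\in\Xi}\|\xi\|$ on $\Delta$. The statement follows by replacing each $\bar z^i$ with its nearest point in $\operatorname{conv}Z'$. □

## 3. The number of policies for exact optimality

We now identify the best possible replacement for (1).

**Theorem 1.** *Let $U$ be as in Section 2, and set $K^\star=\max\{d+1,Jd\}$.*

*(a) For every ambiguity set (2), we have $v_K=v$ whenever $K\ge K^\star$.*

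*(b) For every $d\ge2$, there is an instance with disutility function $U$, one moment constraint and $\min\{\dim\mathcal Y,\operatorname{rk}Q\}=d$ in which $v_K>v$ for all $K<K^\star$. If $Jd\le2^{d-1}$, the instance can be chosen with only $M=d$ second-stage variables.*

Part (a) uses a Steinitz-type argument that covers several points at once. Such extensions of Carathéodory's theorem are classical, see [4,16]. Part (b) is proved in Section 3.1.

**Proof of Theorem 1(a).** Fix a feasible $x$, let $Z=Z(x)$, and take the points $\bar z^i$, $i\in\mathcal J$, from Lemma 1. It suffices to find $Z'\subseteq Z$ with $|Z'|\le K^\star$ whose convex hull contains all of them. If they coincide, Carathéodory's theorem provides such a set with at most $d+1$ elements.

Otherwise, let $o$ be their average. For each $\bar z^i\ne o$, let $b^i=o+\lambda_i(\bar z^i-o)$, where $\lambda_i\ge1$ is the largest number with $b^i\in\operatorname{conv}Z$. Then $b^i$ lies in a proper face of $\operatorname{conv}Z$, so it is a convex combination of at most $d$ points of $Z$. Let $Z'$ collect these at most $Jd$ points. Since $\sum_i\lambda_i^{-1}(b^i-o)=0$, we have $o\in\operatorname{conv}Z'$. Each $\bar z^i\neq o$ lies between $o$ and $b^i$, and hence also belongs to $\operatorname{conv}Z'$. □

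The argument applies to each $x$ separately, so the two problems also have the same optimal first-stage decisions. We have $K^\star<I(d+1)$ whenever $I\ge2$. The conditional value-at-risk has $I=2$ and $J=1$, and thus $d+1$ policies suffice instead of $2d+2$.

### 3.1. Tightness

Both of our lower bounds assign a cost level $a_i$ and a set of scenarios $\Xi_i$ to each piece of $U$. The next lemma shows that one moment constraint can force the decision maker to perform well on all of these sets simultaneously.

**Lemma 2.** *Let $Z\subset\mathbb R^D$ be nonempty and finite, and let $p\in\mathbb R^I_+$ satisfy $\mathbf e^\top p=s^\top p=1$. For $i\in\mathcal I$, let $a_i\in\mathbb R$ and $\bar z^i\in\operatorname{conv}Z$, and let $\Xi_i\subset\{\xi:\xi_1=1\}$ be nonempty and finite. Assume that*

$$
s_k\,\xi^\top\bar z^k+t_k\le s_ia_i+t_i\qquad\forall i,k\in\mathcal I,\ \ \forall\xi\in\Xi_i.\tag{6}
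$$

*Then for every $\tau>0$ there is an ambiguity set (2) with $S=1$, $\Xi=\operatorname{conv}\bigcup_i\Xi_i$ and a Slater point, such that all nonempty $Z'\subseteq Z$ satisfy*

$$
F_U(Z')-F_U(Z)\ \ge\ \sum_{i\in\mathcal I}p_is_i\Big(\max_{\xi\in\Xi_i}f_{Z'}(\xi)-a_i\Big)-\tau.\tag{7}
$$

**Proof.** Set

$$
g(\xi)=\max_{k\in\mathcal I}\,(s_k\bar z^k+t_k\mathbf e_1)^\top\xi,\qquad c=\tau+\sum_ip_i(s_ia_i+t_i).
$$

Since $f_Z(\xi)\le\xi^\top\bar z^k$ and $s_k\ge0$ for all $k$, we have $U(f_Z(\xi))\le g(\xi)$ on $\Xi$. Choosing $\theta=0$ shows that $F_U(Z)\le c$.

Let $\xi^i$ maximize $f_{Z'}$ over $\Xi_i$, and consider the distribution that places mass $p_i$ on $\xi^i$. By (6), it satisfies $\mathbb E[g(\tilde\xi)]\le c-\tau$, so it is a Slater point of $\mathcal P$. Inequality (5), applied to $Z'$, yields

$$
F_U(Z')\ge\sum_ip_i\big(s_if_{Z'}(\xi^i)+t_i\big).
$$

Subtracting $c$ gives (7). □

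**Proof of Theorem 1(b).** We first construct a $d$-dimensional set $\mathcal V\subset\mathbb R^d$ of $K^\star$ points. It will be a disjoint union of affinely independent sets $\mathcal V_i$, $i\in\mathcal J$, each of which is the set of minimizers over $\mathcal V$ of an affine function.

- If $J=1$, take $\mathcal V=\{0,\mathbf e_1,\dots,\mathbf e_d\}$ and a constant function.
- If $J\ge2$, take $J$ disjoint closed balls in $\mathbb R^{d-1}$ and $d$ affinely independent points on the boundary of each. Obtain the sets $\mathcal V_i$ through the lifting $w\mapsto(w,\|w\|^2)$. For a ball with center $o$ and radius $r$, the expression $\|w-o\|^2-r^2$ is affine in the lifted point. It vanishes at the points chosen for this ball and is positive at all others.
- If $J\ge2$ and $Jd\le2^{d-1}$, we can use binary points instead. Consider the Hamming code [7] given by the kernel over $\mathbb F_2$ of the matrix whose columns are the binary expansions of $1,\dots,d$. It has at least $2^{d-\lfloor\log_2d\rfloor-1}\ge J$ words, at mutual Hamming distance at least 3. Assign a different word to each $i\in\mathcal J$, and let $\mathcal V_i$ consist of its $d$ neighbors in $\{0,1\}^d$. The Hamming distance to this word is affine on the cube. It equals 1 on $\mathcal V_i$ and is at least 2 on the other sets.

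In the last two cases, $\mathcal V_i$ spans a hyperplane that misses the remaining points, so $\dim\mathcal V=d$.

Let $\bar q^i$ be the average of $\mathcal V_i$. A convex combination of $\mathcal V$ that equals $\bar q^i$ must be supported on $\mathcal V_i$, and by affine independence it uses every point of $\mathcal V_i$. For each $q\in\mathcal V_i$, strict separation thus yields $\zeta^q\in\mathbb R^d$ with

$$
(\zeta^q)^\top(q'-\bar q^i)\ge1\qquad\forall q'\in\mathcal V\setminus\{q\}.\tag{8}
$$

If $s_1=0$, we additionally set $\mathcal V_1=\emptyset$ and choose any $\bar q^1\in\mathcal V$.

Let $Z=\{(0,1,q):q\in\mathcal V\}\subset\mathbb R^{d+2}$. To realize $Z$ as a set of cost vectors, take $\mathcal X=\{1\}$ and $C=\mathbf e_2$, and impose no coupling constraints. Let $\mathcal Y$ consist of the $K^\star$ unit vectors, and let $Q$ have the columns $(0,0,q)$, $q\in\mathcal V$. If $\mathcal V$ is binary, take $\mathcal Y=\mathcal V$ and $Qy=(0,0,y)$ instead. In both cases, $\min\{\dim\mathcal Y,\operatorname{rk}Q\}=d$.

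By (3), there is a strictly positive $p$ with $\mathbf e^\top p=s^\top p=1$. Choose $a_i$ such that only piece $i$ of $U$ is active at $a_i$, and set

$$
\bar z^i=(0,1,\bar q^i),\qquad
\Xi_i=\{(1,a_i,0)\}\cup\big\{\big(1,\ a_i-\delta(\zeta^q)^\top\bar q^i,\ \delta\zeta^q\big):q\in\mathcal V_i\big\}.
$$

For $k=i$, condition (6) holds with equality. For $k\neq i$, it holds strictly at $\delta=0$, and hence for a sufficiently small $\delta>0$, which we fix. Apply Lemma 2 with $0<\tau<\delta\min_{i\in\mathcal J}p_is_i$.

Every summand in (7) is nonnegative because $(1,a_i,0)\in\Xi_i$. If $Z'$ omits $(0,1,q)$ for some $q\in\mathcal V_i$, then (8) shows that the $i$-th summand is at least $p_is_i\delta>\tau$. Hence $F_U(Z')>F_U(Z)$ for every nonempty proper subset $Z'$ of $Z$. □

The restriction $d\ge2$ is necessary, since for $d=1$ the two endpoints of $\operatorname{conv}Z(x)$ always suffice.

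## 4. The number of policies for a prescribed accuracy

By Theorem 1, exact optimality may require a list that grows linearly with the number of pieces of $U$. We now show that this growth stops once an error is tolerated. We measure errors on the two scales

$$
\rho=\sup_{\xi,x,y}\big|\xi^\top(Cx+Qy)\big|,\qquad
\rho_2=\sup_{\xi}\|\xi\|\cdot\sup_{x,y}\|Cx+Qy\|,\tag{9}
$$

where $\xi\in\Xi$, $x\in\mathcal X$ and $y\in\mathcal Y$. Note that $\rho\le\rho_2$. We disregard the trivial case $\rho=0$. For $\varepsilon\in(0,1]$ and $\sigma\ge2$, define

$$
\mu=\min\Big\{J,\ \sqrt{\frac{\ln\sigma}{\varepsilon}},\ \frac1\varepsilon\Big\}.\tag{10}
$$

The next lemma shows that $U$ behaves like a disutility function with $O(\mu)$ pieces. Subdividing both the domain and the range of slopes is a standard way to approximate a convex function, see [17]. Here we also exploit that $\theta$ absorbs horizontal errors, which lets us subdivide the slopes on a logarithmic scale.

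**Lemma 3.** *If $s_I\le\sigma$, there is a disutility function $V$ as in Section 2, with at most $20\mu$ pieces of positive slope, such that*

$$
\mathbb P\text{-OCE}_V[\tilde\varphi]\le\mathbb P\text{-OCE}_U[\tilde\varphi]\le\mathbb P\text{-OCE}_V[\tilde\varphi]+\varepsilon\rho/2\tag{11}
$$

*for every $\mathbb P$ and every random variable $\tilde\varphi$ with values in $[-\rho,\rho]$.*

**Proof.** If $\mu=J$, take $V=U$. Otherwise, choose $u_0$ with $1\in\partial U(u_0)$. Replacing $U$ with $U(\cdot+u_0)-U(u_0)$ adds the constant $u_0-U(u_0)$ to all certainty equivalents, and this translation can be reversed for $V$ afterwards. We may therefore assume that $U(0)=0$ and $U(u)\ge u$ for all $u$.

Let $U'$ be the right derivative of $U$, and let $\ell_a(u)=U(a)+U'(a)(u-a)$. For a finite set $A\subset\mathbb R$ to be chosen, set

$$
V(u)=\max\Big\{u,\ \max_{a\in A}\ell_a(u)\Big\}.
$$

The reductions of Section 2 can be applied to $V$ at the end, as they only delete pieces and preserve the certainty equivalent. Since $V\le U$, the first inequality in (11) holds.

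We have $V(0)=0$ and $V(u)\ge u$, so for each $\varphi\in\mathbb R$ the convex function $\theta\mapsto\theta+V(\varphi-\theta)$ is minimized at $\theta=\varphi$. The infimum defining $\mathbb P\text{-OCE}_V[\tilde\varphi]$ is therefore attained at some $\theta^\star\in[-\rho,\rho]$. Set $\delta=\varepsilon\rho/4$. It suffices to ensure that

$$
U(u-\delta)\le V(u)+\delta\qquad\forall u\in[-2\rho,2\rho],\tag{12}
$$

because the choice $\theta=\theta^\star+\delta$ then proves the second inequality in (11).

*Case 1: $\ln\sigma>1/\varepsilon$.* Let $A$ consist of the points $-2\rho,-2\rho+\delta,\dots$ that lie in $[-2\rho,2\rho]$. For each $u$ in this interval there is $a\in A\cap[u-\delta,u]$, and hence

$$
U(u-\delta)\le U(a)=V(a)\le V(u).
$$

The function $V$ has at most $16/\varepsilon+2\le20\mu$ pieces.

*Case 2: $\ln\sigma\le1/\varepsilon$.* Set $\Lambda=2\ln\sigma$ and $n=\lceil8\sqrt{(\ln\sigma)/\varepsilon}\,\rceil$. Then $n\ge\Lambda$, and $\lambda(u)=\ln(1+U'(u))$ takes values in $[0,\Lambda]$.

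Split each of the intervals $B=[-2\rho-\delta,2\rho-\delta]$ and $[0,\Lambda]$ into $n$ parts of equal length, assigning each division point to the part on its right. Group the points $u\in B$ according to the pair of parts that contain $u$ and $\lambda(u)$. As $\lambda$ is nondecreasing and right-continuous, there are at most $2n-1$ groups, and each is an interval that contains its left endpoint. Let $A$ be the set of these endpoints.

If $u$ belongs to the group with left endpoint $a$, then

$$
\begin{aligned}
U(u)-\ell_a(u)&\le(u-a)\big(U'(u)-U'(a)\big)\le\frac{4\rho}{n}\big(e^{\Lambda/n}-1\big)\big(1+U'(a)\big)\\
&\le\frac{8\rho\Lambda}{n^2}\big(1+U'(a)\big)\le\delta\big(1+U'(a)\big),
\end{aligned}
$$

where we used $e^r-1\le2r$ for $r\in[0,1]$. Thus $U(u)\le\ell_a(u+\delta)+\delta\le V(u+\delta)+\delta$ for all $u\in B$, which is (12). Finally, $V$ has at most $2n\le16\mu+2\le20\mu$ pieces, since $\mu\ge\sqrt{\ln2}$. □

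We combine this lemma with Carathéodory's theorem and with its dimension-free counterpart, which is due to Maurey [14]; see also [1].

**Theorem 2.** *Consider any instance with an ambiguity set (2) and a disutility function as in Section 2. Let $\sigma\ge\max\{2,s_I\}$ and $\varepsilon\in(0,1]$, and define $\mu$ by (10).*

*(a) If $K\ge20\mu(d+1)$, then $v_K-v\le\varepsilon\rho$.*

*(b) If $K\ge20\mu\min\{d+1,\lceil4/\varepsilon^2\rceil\}$, then $v_K-v\le\varepsilon\rho_2$.*

**Proof.** Fix a feasible $x$ and let $Z=Z(x)$. Take $V$ from Lemma 3, and apply Lemma 1 with $V$ in place of $U$. This gives at most $20\mu$ points $\bar z^i$. If all of them lie within distance $\delta$ of $\operatorname{conv}Z'$ for some $Z'\subseteq Z$, then Lemma 1 and (11) imply

$$
F_U(Z')\le F_V(Z')+\frac{\varepsilon\rho}2\le F_U(Z)+\delta\max_{\xi\in\Xi}\|\xi\|+\frac{\varepsilon\rho}2.\tag{13}
$$

Carathéodory's theorem achieves $\delta=0$ with at most $d+1$ elements of $Z$ for each $\bar z^i$. Taking the infimum over $x$ proves (a). Since $\rho\le\rho_2$, it also proves (b) when the minimum equals $d+1$.

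For the remaining case, let $k=\lceil4/\varepsilon^2\rceil$. Draw $k$ independent samples from a distribution on $Z$ with mean $\bar z^i$. The expected squared distance between their average and $\bar z^i$ is at most $\max_{z\in Z}\|z\|^2/k$. Hence $k$ elements for each $\bar z^i$ achieve $\delta=(\varepsilon/2)\max_{z\in Z}\|z\|$, and (13) gives $F_U(Z')\le F_U(Z)+\varepsilon\rho_2$. Taking the infimum over $x$ completes the proof. □

### 4.1. Tightness

The preceding proof selects separate policies for each piece of $V$. We now show that, in the worst case, no other selection saves more than an absolute constant factor. We have not optimized the constants.

**Theorem 3.** *Let $d\ge3$ and $J\ge1$ be integers, let $\sigma\ge2$ and $0<\varepsilon\le2^{-13}$, and define $\mu$ by (10). Among the instances with one moment constraint, $\operatorname{rk}Q\le d$ and a disutility function with at most $J$ pieces, all of slope at most $\sigma$, there is*

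*(a) one with $v_K-v>\varepsilon\rho$ for all $K\le2^{-24}\mu d$, and*

*(b) one with $v_K-v>\varepsilon\rho_2$ for all $K\le2^{-24}\mu\min\{d,\varepsilon^{-2}\}$.*

We construct $m$ groups of $n$ policies, one group for each piece of $U$. A policy of group $k$ incurs a penalty in the scenarios of group $i\ne k$. This penalty must be at least of order $\varepsilon$, so that the groups cannot replace each other. To satisfy (6), we keep it at most of order $\varepsilon|i-k|$. The penalty matrix must also have bounded rank. Squared distances along the Hilbert curve meet all three requirements.

**Proof.** Set $\eta=16\varepsilon$ and

$$
m=\Big\lfloor\min\Big\{J,\ \sqrt{\frac{\ln\sigma}{256\eta}},\ \frac1{256\eta}\Big\}\Big\rfloor.
$$

Our assumptions ensure that $m\ge1$, and therefore $m\ge2^{-13}\mu$. For (a), let $n=d-2\ge d/3$. For (b), let

$$
n=\min\{d-2,\lfloor\eta^{-2}\rfloor\}\ge2^{-9}\min\{d,\varepsilon^{-2}\}.
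$$

In both cases, it suffices to treat $K\le mn/4$.

*Step 1: The disutility function.* Let $\kappa=\sigma^{1/m}$. For $i\in\mathcal I=\{1,\dots,m\}$, define

$$
s_i=\frac{\kappa^{i-1}}m\sum_{k=1}^m\kappa^{1-k},\qquad p_i=\frac1{ms_i},\qquad a_i=\frac im.
$$

Then $0<s_i\le\sigma$ and $\mathbf e^\top p=s^\top p=1$, which also implies (3). Let $t_1=0$, and choose the other intercepts such that pieces $i$ and $i+1$ meet at $(i+\frac12)/m$. Piece $i$ is then active at $a_i$.

For $k\ne i$, follow the function $U(u)-s_ku-t_k$ from $a_k$ to $a_i$. It vanishes over the first $1/(2m)$ units and afterwards grows at rate at least $s_k(1-1/\kappa)$. The choice of $m$ gives

$$
1-\frac1\kappa\ge\frac12\min\Big\{\frac{\ln\sigma}m,1\Big\}\ge128\eta m.
$$

Consequently,

$$
(s_ia_i+t_i)-(s_ka_i+t_k)\ge s_k\Big(1-\frac1\kappa\Big)\frac{|i-k|}{2m}\ge64\eta s_k|i-k|\qquad\forall i,k\in\mathcal I.\tag{14}
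$$

*Step 2: The penalties.* Let $w^1,w^2,\dots\in\mathbb Z^2$ enumerate a sufficiently large dyadic square grid along the Hilbert curve. These points are distinct, consecutive points are at distance 1, and each block of indices $\{r4^j+1,\dots,(r+1)4^j\}$ fills a square of $2^j\times2^j$ grid points.

We need a crude form of the well-known locality of this curve [6]. If $4^{j-1}\le|i-k|<4^j$, then $i$ and $k$ lie in the same or in consecutive blocks of length $4^j$. Each coordinate of $w^i-w^k$ then has modulus below $2^{j+1}$, and so $\|w^i-w^k\|^2\le32|i-k|$.

The points $\pi^i=\sqrt{2\eta}\,(w^i-w^1)$, $i\in\mathcal I$, therefore satisfy $\pi^1=0$ and

$$
2\eta\le\|\pi^i-\pi^k\|^2\le64\eta|i-k|\le\tfrac14\qquad\forall i\ne k.\tag{15}
$$

*Step 3: The instance.* Let $Z\subset\mathbb R^{n+4}$ consist of the vectors

$$
z^{kl}=\big(\|\pi^k\|^2,\ 1,\ \pi^k,\ \mathbf e_l-\mathbf e/n\big),\qquad k\in\mathcal I,\quad l=1,\dots,n.
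$$

Take $\mathcal X=\{1\}$ and $C=\mathbf e_2$, and impose no coupling constraints. Let $\mathcal Y$ consist of the $mn$ unit vectors, and let $Q$ have the columns $z^{kl}-\mathbf e_2$. The second row of $Q$ vanishes and its last $n$ rows sum to zero, so $\operatorname{rk}Q\le n+2\le d$.

Define the scenario sets

$$
\Xi_i=\Big\{\big(1,\ a_i+\|\pi^i\|^2,\ -2\pi^i,\ \zeta\big):\ \zeta\in\{-\eta,0,\eta\}^n,\ \mathbf e^\top\zeta=0\Big\}.
$$

Each $\xi\in\Xi_i$ satisfies

$$
\xi^\top z^{kl}=a_i+\|\pi^i-\pi^k\|^2+\zeta_l.\tag{16}
$$

For $\bar z^k=\frac1n\sum_lz^{kl}$, we thus obtain $\xi^\top\bar z^k=a_i+\|\pi^i-\pi^k\|^2$. Condition (6) now follows from (14) and (15). We equip the instance with the ambiguity set that Lemma 2 provides for $\tau=\eta/4$.

By (15) and (16), we have $\rho\le1+\frac14+\eta<4$. In case (b), we also have $n\eta^2\le1$, and hence

$$
\rho_2^2\le\Big(1+\frac{25}{16}+1+1\Big)\Big(\frac1{16}+1+\frac14+1\Big)<16.
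$$

*Step 4: The gap.* Let $\emptyset\ne Z'\subseteq Z$ with $|Z'|\le mn/4$. For at least $m/2$ indices $i$, the set $L_i=\{l:z^{il}\in Z'\}$ has at most $n/2$ elements. For such an $i$, let $\zeta$ equal $\eta$ on $L_i$, equal $-\eta$ on $|L_i|$ other coordinates, and vanish elsewhere. This defines a scenario in $\Xi_i$.

By (15) and (16), the selected policies of group $i$ cost $a_i+\eta$ in this scenario, while those of the other groups cost at least $a_i+2\eta-\eta$. The $i$-th summand in (7) is therefore at least $p_is_i\eta=\eta/m$. The remaining summands are nonnegative, as the choice $\zeta=0$ shows. We conclude that

$$
v_K-v\ge\frac\eta2-\frac\eta4=4\varepsilon\qquad\forall K\le mn/4.
$$

Since $\rho<4$ in case (a) and $\rho_2<4$ in case (b), both statements follow. □

For the parameter ranges of Theorem 3, Theorems 2 and 3 show that the worst-case number of policies is $\Theta(\mu d)$ on the scale $\rho$ and $\Theta(\mu\min\{d,\varepsilon^{-2}\})$ on the scale $\rho_2$, with absolute constants. Letting $\sigma$, $J$ or both grow without bound gives the three rows of Table 1. Unlike Theorem 1(b), which holds for each individual disutility function, Theorem 3 is a worst-case statement over all disutility functions with the given bounds on the number of pieces and on the slopes.
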